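# THE MEASURE OF THE IMPROPER EFFICIENT POINTS IN CONCAVE MAXIMIZATIONS WITH RESPECT TO CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a concave maximization with $k$ variables and $n$ criteria, ordered by a closed convex pointed cone. Its improper efficient points have Lebesgue measure zero if $k=1$, if $n\le 3$, or if the cone is semialgebraic. If $k\ge2$ and $n\ge4$, then most cones, in the sense of Baire category, admit $C^1$ concave objectives whose improper efficient points fill all but an arbitrarily small part of the unit cube.

**1. Introduction.** Let $S\subset\mathbb R^n$ be a nontrivial closed convex pointed cone, let $A\subset\mathbb R^k$ be convex, and let $f:A\to\mathbb R^n$ be concave with respect to $S$. For the problem

$$\max f(x)\quad\text{subject to } x\in A\qquad\text{(VMP)},$$

Borwein [3] defined proper efficiency by a tangent cone condition, in order to carry Geoffrion's notion [9] over to cones which are not polyhedral. He showed that the proper efficient points are exactly the maximizers of strictly positive weighted sums. This leaves the question of how much of the solution set is lost when the improper points are discarded.

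The classical answer is topological. In a compact convex set of outcomes the proper efficient points are dense among the efficient ones. This is due to Arrow, Barankin and Blackwell [2]; see Hartley [10] for general cones and [4] for infinite dimensions. Density gives no control of measure, and in the space of decisions it can fail altogether [7].

This paper determines the dimensions in which the loss is always a Lebesgue null set. It is null if $k=1$ or $n\le3$, and in every dimension if $S$ is semialgebraic (Theorem 2). The main result is that in all remaining dimensions almost everything can be lost. *If $k\ge2$ and $n\ge4$, then for each cone in a residual set and each $\varepsilon>0$ there is a $C^1$ concave objective on $[0,1]^k$ whose improper efficient points have measure greater than $1-\varepsilon$.* For a dense set of cones the objective can be taken $C^\infty$ (Theorems 3 and 4).

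The closest earlier result is Larman's theorem [13] that the relative boundaries of the faces of a convex body form a null subset of its surface. Pataki and Tunçel [16] and Drusvyatskiy and Lewis [6] used it to prove generic nondegeneracy in scalar programs. Theorem 1 below is a direct application of it in the same spirit. The examples belong instead with Nikodym's linearly accessible sets [15] and with the families of disjoint segments whose endpoints have positive measure [14], [1]. Their plane geometry comes from Perron's tree [17]. What is new is that such a set can be produced by one concave map into a four-dimensional ordered space, and that this happens for a typical ordering.

**2. Preliminaries.** Functionals are written as row vectors, and $S^+$ is the dual cone. A functional is *strictly positive* if it is positive on $S\setminus\{0\}$. Concavity of $f$ means that $\lambda f$ is concave for every $\lambda\in S^+$. Since $S^+$ spans the dual space, each component of $f$ is a difference of concave functions. Thus $f$ is locally Lipschitz and almost everywhere differentiable in $\operatorname{int}A$. Lebesgue outer measure is denoted by $|\cdot|$, Hausdorff measure by $\mathcal H^d$, and the tangent cone to $E$ at $z$ by $T(E,z)$.

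DEFINITION 1 [3]. A point $x\in A$ is *efficient* if no $z\in A$ has $f(z)-f(x)\in S\setminus\{0\}$. An efficient point is *proper* if
$$T(f(A)-S,f(x))\cap S=\{0\},$$
and *improper* otherwise. The set of improper points is denoted by $\mathrm{Imp}$.

Two facts from [3, Proposition 2 and Theorem 2] are needed.

(B1) If a closed convex cone meets $S$ only in $0$, then some strictly positive functional is nonpositive on it.

(B2) A point is proper if and only if it maximizes $\lambda f$ over $A$ for some strictly positive $\lambda$.

Local maxima of concave functions are global. Hence, by (B2), an improper point stays improper when $A$ is intersected with a ball containing that point in its interior.

PROPOSITION 1. *Let $x\in\operatorname{int}A$ be efficient and let $f$ be differentiable at $x$. Then $x$ is improper if and only if*
$$f'(x)v\in S\setminus\{0\}\quad\text{for some }v.\tag{1}$$
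*For any such $v$ and any $\tau>0$, the point $x-\tau v$ is not efficient.*

*Proof.* By (B2), $x$ is proper exactly when a strictly positive functional annihilates the range of $f'(x)$. By (B1) this happens exactly when (1) fails. If $x-\tau v\in A$, concavity gives $f(x)-f(x-\tau v)\in\tau f'(x)v+S$. This set lies in $S\setminus\{0\}$, because $S$ is pointed. □

**3. Geometric motivation.** When there are more criteria than variables, the efficient set commonly has positive volume; see Ward [18].

*Example.* Take the coordinate ordering and $f_i(x)=-\|x-c_i\|^2$. The efficient set is the convex hull of the points $c_i$, and the improper points form its relative boundary. Example 1 of [3], with a circular cone, has the same appearance.

Proposition 1 suggests that this picture is general, since a ray of inefficient points ends at each improper point where $f$ is differentiable. If the directions of these rays vary in a Lipschitz manner, one can slide $\mathrm{Imp}$ along them and conclude that it is null. Nikodym's example shows that no such conclusion holds for arbitrary directions. The issue is whether concavity supplies enough regularity.

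The construction below shows that it need not. Cutting the fraction $\delta$ of its length from the tip of a triangle removes only the fraction $\delta^2$ of its area. The remainder can be almost filled with thin triangles, and the cut can be repeated. If $\sum\delta_j=\infty$ and $\sum\delta_j^2<\infty$, the triangles shrink to points while positive area survives.

At each stage $f$ will be affine on each triangle, with the range of $f'$ parallel to a facet of a polyhedral cone. To pass to the next stage one needs two independent functionals annihilating that range. This is where $n\ge4$ enters.

**4. Null sets of improper points.** Larman's theorem [13] will be used in the following form (see [6, Theorem 2.16]). *For a compact convex set in $\mathbb R^n$, the union of the relative boundaries of the faces exposed by nonzero functionals is $\mathcal H^{n-1}$-null.*

THEOREM 1. *If $A$ is closed and the concave map $f$ is continuous, then $\mathcal H^{n-1}(f(\mathrm{Imp}))=0$.*

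*Proof.* One may assume $A$ compact, so that $E=f(A)-S$ is closed and convex. Let $z\in f(\mathrm{Imp})$ and let $0\ne s\in T(E,z)\cap S$. By efficiency, $z+\tau s\notin E$ for $\tau>0$. Hence some $\lambda\neq0$ attains its maximum over $E$ at $z$. One has $\lambda s\le0$ because $s$ is tangent, and $\lambda s\ge0$ because $z-s\in E$.

The face exposed by $\lambda$ therefore contains $z-\tau s$, but not $z+\tau s$, for all $\tau>0$. So $z$ lies in the relative boundary of the corresponding face of $E\cap B$, for every closed ball $B$ with $z$ in its interior. Larman's theorem, applied to countably many balls, completes the proof. □

THEOREM 2. *For every concave (VMP), almost every $x\in\mathrm{Imp}$ satisfies*
$$2\le\operatorname{rank}f'(x)\le n-2.\tag{2}$$
*In particular $|\mathrm{Imp}|=0$ if $k=1$ or $n\le3$. If $S$ is semialgebraic, then $|\mathrm{Imp}|=0$ for all $k$ and $n$.*

*Proof.* Only improper points in $\operatorname{int}A$ at which $f$ is differentiable need be considered. Rank zero is excluded by (1). If the rank is one, the vectors satisfying (1) fill an open half-space. By Proposition 1, $x$ is then not a density point of $\mathrm{Imp}$, so such points form a null set.

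Suppose the rank is at least $n-1\ge1$. Then $\pi f'(x)$ is surjective for one of the coordinate projections $\pi:\mathbb R^n\to\mathbb R^{n-1}$. Theorem 1, applied to closed balls in $\operatorname{int}A$, shows that $\pi f(\mathrm{Imp}\cap\operatorname{int}A)$ lies in a Borel null set. By the coarea formula [8, §3.4], the Jacobian of $\pi f$ vanishes almost everywhere on the preimage of that set. This proves (2).

Now let $S$ be semialgebraic. The efficient points of $\operatorname{int}A$ form a Borel set. Indeed, a point dominated by $z$ is also dominated by its midpoint with $z$. So the inefficient points of $\operatorname{int}A$ are the projection of the $\sigma$-compact set
$$\{(x,z)\in(\operatorname{int}A)^2: f(z)-f(x)\in S\setminus\{0\}\}.$$

On the matrices $M$ whose range meets $S\setminus\{0\}$, there is a semialgebraic choice of a unit vector $u(M)$ with $Mu(M)\in S\setminus\{0\}$. Its domain is a finite union of $C^1$ manifolds on each of which it is $C^1$ [5, Chapters 6 and 7]. Hence $u$ is Lipschitz on each of countably many sets covering its domain. The same is true of $f'$ outside a null set, since $f'$ has locally bounded variation [8, §§6.3 and 6.6].

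If $|\mathrm{Imp}|>0$, it follows that $v(x)=u(f'(x))$ is Lipschitz on some $D\subset\mathrm{Imp}\cap\operatorname{int}A$ with $|D|>0$. Let $x_0\in D$ be a density point of $D$, and hence of the efficient set. For small $r$, the map $x\mapsto x-rv(x)$ on $D$ has a $2$-Lipschitz inverse. It carries $D\cap B(x_0,r)$ onto a subset of $B(x_0,2r)$ of measure at least $2^{-k}|D\cap B(x_0,r)|$. By Proposition 1 this subset contains no efficient point, which contradicts the choice of $x_0$. □

The last assertion covers polyhedral, second-order and semidefinite cones. Its proof applies unchanged to any cone definable in an o-minimal structure on the real field.

**5. Some plane constructions.** Points of $\mathbb R^2$ are written $x=(t,y)$.

DEFINITION 2. A *cell* is a triangle
$$W=\{(t,y):a\le t\le b,\ \ell^-(t)\le y\le\ell^+(t)\},$$
where $a<b$ and $\ell^\pm$ are affine functions with $\ell^-(a)=\ell^+(a)$ and slopes $m^-<m^+$. Its *apex* is its leftmost point, its *length* is $b-a$, and its *side lines* are the entire graphs of $\ell^\pm$. Put
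$$V(W)=\{-(1,m):m^-\le m\le m^+\}.$$
A *comb* is a finite family of cells, with apexes on one vertical line, such that no side line of one member meets another member. It is a comb *in* $W$ if each member $\Delta$ satisfies $\Delta\subset\operatorname{int}W$ and $V(\Delta)\subset V(W)$.

Number the members of a comb by increasing height of apex. By connectedness, $\Delta_i$ lies strictly below both side lines of $\Delta_j$ when $i<j$, and strictly above both when $i>j$. In particular the members are disjoint.

The next comb consists of the gaps in a Perron tree. The description of such trees by digit expansions is familiar; see for instance [12].

PROPOSITION 2. *Let $W$ be a cell of length $L$, and let $0<\delta\le\frac12$. There is a comb in $W$ whose members have length at most $(1-\delta)L$ and total area at least $(1-2\delta^2)|W|$.*

*Proof.* After an affine change of variables preserving vertical lines, one may suppose that
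$$W=\{-\sigma\le t\le1,\ 0\le y\le1+t/\sigma\},\qquad\sigma=\delta/(1-\delta).$$
Then $(1-\delta)L=1$ and $(1-\delta^2)|W|=1+1/(2\sigma)$.

Take numbers $b_1=-1/\sigma$, $1=b_2<\dots<b_{J+1}$ and $0<\kappa<1$. Set
$$\rho_j(t)=1-b_jt,\qquad\tau_0=1,\qquad\tau_j=(1-\kappa)/b_{j+1}\quad(1\le j\le J).$$
The $\tau_j$ decrease, and $\rho_{j+1}\ge\kappa$ on $[0,\tau_j]$. Let $B=1+\max|b_j|$. Choose integers $K$ and $Q>2K$ with $K\min(\kappa,1/\sigma)>B$.

A *word* is a sequence $d=(d_1,\dots,d_j)$ of integers in $[K,Q-K]$, with $0\le j\le J$. Put $\ell_d=\sum_{i\le j}d_iQ^{-i}\rho_i$. For $j\ge1$ define the cell
$$\Delta_d=\{0\le t\le\tau_j,\ \ \ell_d+Q^{-j}\rho_{j+1}\le y\le\ell_d+Q^{-j}\rho_j\}.$$
Its apex is on the line $t=0$, and its length is less than $1$.

Let $d$ have length $j\ge0$ and let $d'$ be a proper extension of $d$. Each side line of $\Delta_{d'}$ is the graph of a function
$$\ell=\ell_d+Q^{-j-1}(d'_{j+1}\rho_{j+1}+h),$$
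where $h$ is a combination of the $\rho_i$ with nonnegative coefficients of sum at most $1$. Both $h$ on $[0,1]$ and the slope of $h$ are bounded in absolute value by $B$. The choice of $K$ gives
$$\ell_d<\ell<\ell_d+Q^{-j}\rho_{j+1}\quad\text{on }[0,\tau_j].\tag{3}$$
For $j=0$ it also shows that the slope of $\ell$ lies in $(0,1/\sigma)$. Thus $\Delta_{d'}\subset\operatorname{int}W$ and $V(\Delta_{d'})\subset V(W)$.

If one nonempty word properly extends another, (3) shows that the side lines of either cell miss the other cell. Suppose instead that two words first differ in place $j$. By (3) and the definition of the cells, on $[0,\tau_j]$ the side lines of each take values in
$$(\ell_c,\ \ell_c+Q^{-j}\rho_j],$$
where $c$ is its initial segment of length $j$. These two intervals are disjoint, because their left ends differ by a nonzero integer multiple of $Q^{-j}\rho_j$. Both cells lie over $[0,\tau_j]$. Hence the $\Delta_d$ form a comb in $W$.

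Their total area is
$$(1-\kappa)^2\sum_{j=1}^J\Big(\frac{Q-2K+1}{Q}\Big)^j\,\frac{b_{j+1}-b_j}{2b_{j+1}^2}.$$
By choosing the $b_j$, then $\kappa$, then $K$, and finally $Q$, one makes this as close as desired to
$$\frac{1+1/\sigma}{2}+\int_1^\infty\frac{db}{2b^2}=(1-\delta^2)|W|.\qquad\square$$

Two smoothing devices are needed. Let $\operatorname{mx}(u_1,u_2,\dots)$ denote the convolution of the maximum of finitely many variables with a smooth even probability density supported where all $|u_i|\le\beta/2$. It is smooth, convex and within $\beta$ of the maximum. Its partial derivatives are nonnegative with sum $1$. It equals $u_i$ wherever $u_i$ exceeds every other variable by $\beta$. In each use $\beta$ is taken sufficiently small.

Next, fix a $C^\infty$ function $\vartheta$ which vanishes on $(-\infty,0]$ and has $\vartheta''>0$ on $(0,\infty)$. For a cell $W$ let
$$\omega_W(x)=\int_{\|\xi\|=1}\vartheta\big(\xi x-\max_{z\in W}\xi z\big)\,d\xi .$$
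This function is smooth and convex, vanishes on $W$, and has positive definite Hessian off $W$.

DEFINITION 3. A function $G:\mathbb R^2\to\mathbb R$ is *adapted* to a comb if it is $C^\infty$ and concave, is affine on each member $\Delta$, and has negative definite Hessian on $U\setminus\Delta$ for some neighborhood $U$ of each member. Its constant gradient on $\Delta$ is written $G'(\Delta)$.

PROPOSITION 3. *For every comb $\{\Delta_i\}$ there are adapted functions $G_0,G_1$ and numbers $0<\alpha_i<1$ such that the functions $\psi_i=\alpha_iG_0+(1-\alpha_i)G_1$ satisfy*
$$\big(\psi_i'(\Delta_j)-\psi_i'(\Delta_i)\big)v>0\qquad(i\ne j,\ v\in V(\Delta_j)).\tag{4}$$

*Proof.* Move the lower side line of $\Delta_j$ down slightly, and then decrease its slope by a much smaller amount. Let $p_j$ be the signed height above the resulting line. Then $p_j$ is positive on $\Delta_i$ for $i\ge j$ and negative on $\Delta_i$ for $i<j$, and $p_j'v<0$ for $v\in V(\Delta_j)$. Symmetrically, the upper side line yields an affine function $q_j$ which is positive on $\Delta_i$ for $i\le j$, is negative on $\Delta_i$ for $i>j$, and has $q_j'v<0$ on $V(\Delta_j)$.

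For small $\beta$, the function $\operatorname{mx}(\beta\omega_{\Delta_j},-p_j,-q_j)$ equals $\beta\omega_{\Delta_j}$ near $\Delta_j$. It equals $-p_j$ on the lower members and $-q_j$ on the higher ones. Therefore
$$\Omega=-\sum_j\operatorname{mx}(\beta\omega_{\Delta_j},-p_j,-q_j)$$
is adapted. For large $C$ put
$$G_0=-\sum_lC^{\,l}\operatorname{mx}(p_l,0),\qquad G_1=-\sum_lC^{-l}\operatorname{mx}(q_l,0),$$
and let $\psi_i$ be the convex combination proportional to $C^{-i}G_0+C^iG_1$. For $j>i$, the difference of gradients in (4) is a positive multiple of
$$-\sum_{i<l\le j}C^{\,l-i}p_l'+\sum_{i\le l<j}C^{\,i-l}q_l'=-C^{\,j-i}\big(p_j'+O(1/C)\big).$$
For $j<i$ it is likewise a positive multiple of $-\big(q_j'+O(1/C)\big)$. So (4) holds when $C$ is large. Adding a small positive multiple of $\Omega$ to $G_0$ and $G_1$ makes them adapted and preserves (4). □

**6. Polyhedral approximations.** Let $\mathcal C_n$ be the set of closed convex pointed cones in $\mathbb R^n$ with nonempty interior. The distance between two cones is the Hausdorff distance between their intersections with the unit ball. This makes $\mathcal C_n$ a locally compact metric space, in which polyhedral cones are dense and duality is continuous.

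For a closed convex cone $H$, write $H\Subset S$ if $H\setminus\{0\}\subset\operatorname{int}S$. For fixed $H$ this is an open condition on $S$. Given $H\Subset S$ and a neighborhood $\mathcal N$ of $S$, one can find polyhedral cones $S_\pm\in\mathcal C_n$ with
$$H\Subset S_-\Subset S\Subset S_+\tag{5}$$
such that every closed convex cone between $S_-$ and $S_+$ belongs to $\mathcal N$.

For a smooth map $f:\mathbb R^2\to\mathbb R^n$, let $Z(f)$ be the set of $x$ such that $f''(x)(w,w)\ne0$ for all $w\ne0$.

DEFINITION 4. A *configuration* $(S,f,\mathcal W)$ consists of a polyhedral cone $S\in\mathcal C_n$, a $C^\infty$ map $f:\mathbb R^2\to\mathbb R^n$, and a finite family $\mathcal W$ of disjoint cells, subject to three conditions.

(a) All the vectors $-f''(x)(w,w)$ lie in a closed convex cone $H\Subset S$.

(b) Each $W\in\mathcal W$ has an open neighborhood $U$ with $U\setminus W\subset Z(f)$.

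(c) On each $W\in\mathcal W$, the derivative $f'$ is a constant injective matrix $M_W$, and $M_WV(W)$ lies in the relative interior of a facet of $S$. Different cells have different facets.

By (a), $f$ is concave with respect to $S$. Let $\lambda_W\in S^+$ be a normal to the facet in (c). Then $\lambda_WM_W=0$, while $\lambda_W$ is positive on $M_{W'}V(W')$ for $W'\ne W$.

Since $f''$ vanishes on the cells, the set $U$ in (b) meets no other cell. A *cutoff* for $W$ is a smooth function $0\le\chi\le1$ with compact support in $U$ which equals $1$ near $W$.

PROPOSITION 4. *Let $(S,f,\mathcal W)$ be a configuration, let $S_-$ be as in (5), and let $\chi$ be a cutoff for $W\in\mathcal W$. There is $\gamma>0$ with the following property.*

*Let $g=\sum G_ia_i$ be a finite nonempty sum, where the $G_i$ are adapted to a comb in $W$, and suppose $g$ has $C^1$ norm less than $\gamma$ on the support of $\chi$. Let $\tilde S\in\mathcal C_n$ satisfy $S_-\Subset\tilde S$ and $a_i\in\operatorname{int}\tilde S$. Then $\tilde f=f+\chi g$ satisfies (a) for $\tilde S$, and satisfies (b) with $W$ replaced by the comb. Moreover $Z(\tilde f)\supset Z(f)$.*

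*Proof.* For $\|w\|=1$ one has
$$-\tilde f''(w,w)=\big[-f''(w,w)-2(\chi'w)(g'w)-\chi''(w,w)g\big]-\chi\sum G_i''(w,w)a_i .$$
The derivatives of $\chi$ vanish outside a compact subset of $Z(f)$. Over that subset the vectors $-f''(w,w)$ form a compact subset of $\operatorname{int}S_-$. So for small $\gamma$ the bracket always lies in $S_-$, and it is nonzero on $Z(f)$.

The remaining terms are nonnegative multiples of the $a_i$. They are nonzero near each member of the comb, outside that member. Thus (a) holds with the cone $S_-+\sum\mathbb R_+a_i$. The other assertions follow because $\tilde S$ is pointed. □

The same proof allows several cells to be treated at once, using cutoffs with disjoint supports.

DEFINITION 5. A configuration $(\tilde S,\tilde f,\tilde{\mathcal W})$ is an *$\eta$-refinement* of $(S,f,\mathcal W)$ if:

(i) each new cell $\Delta$ lies in an old cell $W$, with $V(\Delta)\subset V(W)$;

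(ii) $Z(\tilde f)\supset Z(f)$;

(iii) $\|\tilde f-f\|_{C^1}<\eta$, and $\tilde f=f$ outside the $\eta$-neighborhood of the old cells.

The first kind of refinement shortens the cells.

PROPOSITION 5. *Let $n\ge4$ and let $(S,f,\mathcal W)$ be a configuration. Let $0<\delta\le\frac12$, $\eta>0$, an integer $q\ge1$ and an open neighborhood $\mathcal N$ of $S$ be given. There is an $\eta$-refinement with $\tilde S\in\mathcal N$ and $\|\tilde f-f\|_{C^q}<\eta$, in which the greatest length of a cell is multiplied by at most $1-\delta$ and the total area by at least $1-2\delta^2$.*

*Proof.* It suffices to replace one cell $W$ by the comb $\{\Delta_i\}$ of Proposition 2. The original cells can then be treated in turn, with $\eta$ divided by their number. Write $M=M_W$, and let $W'$ range over the other cells. Choose $S_\pm$ as in (5), and $G_0,G_1,\alpha_i,\psi_i$ as in Proposition 3.

Let $O$ be the set of functionals which are positive on $S_-\setminus\{0\}$ and on every $M_{W'}V(W')$. It is open and convex, and contains $\lambda_W$. The annihilator of the range of $M$ contains $\lambda_W$ and has dimension $n-2\ge2$. So there are linearly independent $\mu_0,\mu_1\in O$ with $\mu_0M=\mu_1M=0$. Choose $a_0,a_1\in\mathbb R^n$ with
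$$\mu_0a_0=\mu_1a_1=1,\qquad\mu_0a_1=\mu_1a_0=0.$$
These equations survive the addition to $a_0$ and $a_1$ of a large positive multiple of $Mv_0$, where $v_0\in V(W)$. One may therefore assume that $a_0,a_1\in\operatorname{int}S_+$ and that every $\lambda_{W'}$ is positive on both.

The vectors $a_0,a_1$ are independent modulo the range of $M$. Hence there is a linear map $P:\mathbb R^n\to\mathbb R^2$ with $PM=I$ and $Pa_0=Pa_1=0$.

Take a cutoff $\chi$ supported within distance $\eta$ of $W$. For $\varepsilon>0$ define
$$\tilde f=f+\varepsilon\chi\,(G_0a_0+G_1a_1),\qquad\nu_i=\alpha_i\mu_0+(1-\alpha_i)\mu_1-\varepsilon\,\psi_i'(\Delta_i)P.$$
On $\Delta_j$ the derivative of $\tilde f$ is
$$M_j=M+\varepsilon\big(a_0G_0'(\Delta_j)+a_1G_1'(\Delta_j)\big),$$
which is injective since $PM_j=I$. Direct multiplication gives
$$\nu_ia_0=\alpha_i,\qquad\nu_ia_1=1-\alpha_i,\qquad\nu_iM_j=\varepsilon\big(\psi_i'(\Delta_j)-\psi_i'(\Delta_i)\big).\tag{6}$$

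For small $\varepsilon$, every $\nu_i$ lies in $O$. Also every $M_jV(\Delta_j)$ lies in $\operatorname{int}S_+$, and each $\lambda_{W'}$ is positive on it. Put
$$\tilde S=\{s\in S_+:\ \nu_is\ge0\text{ for all }i,\ \ \lambda_{W'}s\ge0\text{ for all }W'\}.$$
Then $S_-\Subset\tilde S\subset S_+$, so $\tilde S\in\mathcal N$. By (6), $a_0,a_1\in\operatorname{int}\tilde S$.

By (4) and (6), exactly one defining inequality of $\tilde S$ is active on $M_jV(\Delta_j)$, namely that of $\nu_j$. On $M_{W'}V(W')$ only that of $\lambda_{W'}$ is active. This proves (c). For small $\varepsilon$, Proposition 4 gives (a), (b) and $Z(\tilde f)\supset Z(f)$, and the $C^q$ estimate holds. □

The second kind of refinement follows a small change of the cone which is imposed from outside.

PROPOSITION 6. *Let $(S,f,\mathcal W)$ be a configuration and let $0<\eta<1$. There is an open neighborhood $\mathcal N$ of $S$ such that every $\tilde S$ in a dense subset of $\mathcal N$ is the cone of an $\eta$-refinement in which the total area is multiplied by at least $1-\eta$.*

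*Proof.* Fix $S_-$ as in (5), a vector $e\in S_-\setminus\{0\}$, and cutoffs $\chi_W$ with disjoint supports lying within distance $\eta$ of their cells. Require $S_-\Subset\tilde S$ for all $\tilde S\in\mathcal N$. The compact convex set
$$\Lambda(\tilde S)=\{\mu\in\tilde S^+:\mu e=1\}$$
depends continuously on $\tilde S$. Scale each $\lambda_W$ so that $\lambda_We=1$.

For $v\in V(W)$, condition (c) shows that $\lambda_W$ is the only minimizer of $\mu\mapsto\mu M_Wv$ over $\Lambda(S)$. By compactness, one can choose $\mathcal N$ so that all minimizers $\mu$ over $\Lambda(\tilde S)$, for all $v\in V(W)$, are as close to $\lambda_W$ as desired. In particular $\mu M_W$ is then as small as desired.

Consider the polyhedral cones $\tilde S\in\mathcal N$ such that, for each $W$, distinct vertices $\mu$ of $\Lambda(\tilde S)$ give distinct rows $\mu M_W$. These cones are dense in $\mathcal N$, as one sees by perturbing vertices. Fix one of them, and fix a cell $W$ with apex $x_0$ and matrix $M$.

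Apart from finitely many points, the slope interval of $W$ is a union of disjoint open intervals $J_l$. For $m\in J_l$ and $v=-(1,m)$, a single vertex $\mu_l$ is the unique minimizer of $\mu Mv$, and these vertices are distinct. The rays going to the right from $x_0$ with slopes in $J_l$ form an open sector.

In each sector choose a cell $\Delta_l\subset\operatorname{int}W$ with slopes in $J_l$. Place all the apexes on one vertical line just to the right of $x_0$. This can be done with total area at least $(1-\eta)|W|$. To the right of that line each side line remains in its own sector, so the $\Delta_l$ form a comb in $W$.

Let $\Omega$ be adapted to this comb, and let $\Omega_l$ be the affine function which agrees with it on $\Delta_l$. For small $\theta>0$ put
$$h_l(x)=\mu_lM(x-x_0)+\theta\Omega_l(x),\qquad G_W=\theta\Omega-\operatorname{mx}(h_1,h_2,\dots).$$
On $\Delta_l$ the function $h_l$ is strictly the largest. Hence $G_W$ is adapted and $G_W'(\Delta_l)=-\mu_lM$. Its $C^1$ norm on the support of $\chi_W$ is at most a fixed multiple of $\max_l\|\mu_lM\|$, plus a term which tends to zero with $\theta$ and $\beta$.

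Let $\tilde f=f+\sum_W\chi_WG_We$. If $\mathcal N$ was chosen small enough, then $\|\tilde f-f\|_{C^1}<\eta$ and Proposition 4 applies. On $\Delta_l$ the derivative is $M_l=M-e\,\mu_lM$, which is injective because it is close to $M$. For a vertex $\mu$ and $v\in V(\Delta_l)$,
$$\mu M_lv=\mu Mv-\mu_lMv .$$
This is zero for $\mu=\mu_l$ and positive otherwise. So $M_lV(\Delta_l)$ lies in the relative interior of the facet with normal $\mu_l$. Vertices arising from different cells $W$ are distinct, since they are close to different $\lambda_W$. This proves (c). □

**7. Four or more criteria.** The main result now follows by alternating the two refinements.

THEOREM 3. *Let $n\ge4$. For every $S$ in a residual subset of $\mathcal C_n$ there are a $C^1$ map $f:\mathbb R^2\to\mathbb R^n$, concave with respect to $S$, and a compact set $N$ of positive area, such that for each $x\in N$:*

(i) *$f'(x)$ has rank two, and $f'(x)v\in S\setminus\{0\}$ for some $v$;*

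(ii) *$x$ is the unique maximizer of $\lambda f$ over $\mathbb R^2$ for some $\lambda\in S^+$.*

*For every $S$ in a dense subset of $\mathcal C_n$ the same holds with $f$ of class $C^\infty$.*

*Proof.* In the Banach–Mazur game two players alternately choose nonempty open sets
$$\mathcal G_0\supset\mathcal N_0\supset\mathcal G_1\supset\mathcal N_1\supset\cdots$$
in $\mathcal C_n$. A set is residual if the second player can force $\bigcap\mathcal N_j$ to lie in it [11, Theorem 8.33]. The strategy below maintains configurations $(S_j,f_j,\mathcal W_j)$ with $S_j\in\mathcal G_j$. Write $H_j$ for the cone in condition (a).

Given $\mathcal G_0$, choose a polyhedral $S_0\in\mathcal G_0$, a vector $e\in\operatorname{int}S_0$ and a cell $W_0$. Let $M_0$ send the two endpoints of $V(W_0)$ to independent vectors in the relative interior of one facet of $S_0$. Scale it so that $\|M_0w\|\ge2\|w\|$. With
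$$f_0(x)=M_0x-\omega_{W_0}(x)e,$$
the triple $(S_0,f_0,\{W_0\})$ is a configuration.

Given the $j$th configuration, put $\eta_j=2^{-j-2}$ and $\delta_j=1/(j+2)$. The second player chooses an open neighborhood $\mathcal N_j$ of $S_j$, of diameter at most $2^{-j}$ and with compact closure in $\mathcal G_j$. It is taken so small that Proposition 6 applies in it with $\eta_j$, and that $H_j\Subset S$ for all $S\in\mathcal N_j$.

When the first player has chosen $\mathcal G_{j+1}$, Proposition 6 gives an $\eta_j$-refinement whose cone is in $\mathcal G_{j+1}$. Apply Proposition 5 to it with $\delta_j$, $\eta_j$, $q=j+1$ and the neighborhood $\mathcal G_{j+1}$. The result is the next configuration.

The intersection of the $\mathcal N_j$ consists of one cone $S=\lim S_j$. Since $\sum2\eta_j=1$, the maps $f_j$ converge in $C^1$ to a map $f$ with $\|f'(x)w\|\ge\|w\|$ on $W_0$. Passing to the limit in the concavity inequalities shows that $f$ is concave with respect to $S$.

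Let $N$ be the intersection of the decreasing compact sets $\bigcup\mathcal W_j$. Then
$$|N|\ge|W_0|\prod_j(1-\eta_j)(1-2\delta_j^2)>0.$$
The lengths of the cells tend to zero because $\prod(1-\delta_j)=0$. Their slopes are bounded, so their diameters also tend to zero.

Fix $x\in N$, and let $W_j\in\mathcal W_j$ contain $x$. Choose $v\in\bigcap V(W_j)$. Since $f_j'(x)v\in S_j$, one has $f'(x)v\in S$, and (i) follows. Let $\lambda$ be a cluster point of the unit normals $\lambda_{W_j}$. Then $0\ne\lambda\in S^+$ and $\lambda f'(x)=0$, so $x$ maximizes $\lambda f$.

To prove uniqueness, let $z\ne x$ and choose $j$ with $z\notin W_j$. By (b), the open segment from $x$ to $z$ contains a point $x'\in Z(f_j)$. This point is at positive distance from all cells of $\mathcal W_j$. By Definition 5, for some $l\ge j$ one has $f=f_l$ near $x'$ and $x'\in Z(f_l)$. Hence
$$-f''(x')(z-x,z-x)\in H_l\setminus\{0\}\subset\operatorname{int}S.$$
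The concave function $\lambda f$ is therefore not constant on the segment, so $z$ is not a maximizer. This proves (ii).

For the last assertion, start from any nonempty open $\mathcal G_0$, take $\mathcal G_{j+1}=\mathcal N_j$, and omit the use of Proposition 6. Then $\|f_{j+1}-f_j\|_{C^{j+1}}<\eta_j$. So $f$ is $C^\infty$, and $S\in\mathcal G_0$. □

THEOREM 4. *The improper points form a Lebesgue null set for every concave (VMP) with $k$ variables and $n$ criteria if and only if $k=1$ or $n\le3$.*

*If $k\ge2$ and $n\ge4$, then for every $S$ in a residual subset of $\mathcal C_n$ and every $\varepsilon>0$ there is a $C^1$ concave objective on $A=[0,1]^k$ such that $\mathrm{Imp}$ contains a Borel set of measure greater than $1-\varepsilon$. For every $S$ in a dense subset the objective can be taken $C^\infty$.*

*Proof.* In view of Theorem 2, only the second paragraph needs proof. Take $S$, $f$ and $N$ from Theorem 3. By the density theorem there is a closed square, with sides parallel to the axes, in which $N$ has relative area greater than $1-\varepsilon$.

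Take this square as feasible set. Every point of $N$ in its interior is efficient by (ii), and improper by (i) and Proposition 1. Rescale the square to $[0,1]^2$, and let the objective be independent of the remaining $k-2$ variables. □

*Remark 1.* For suitable cones, every rank $r$ permitted by (2) occurs on a set of positive measure, even with $k=r$. Take a $C^\infty$ example $S,f,N$ from Theorem 3 in $\mathbb R^{n-r+2}$, and a strictly positive $\lambda_*$. For $w\in\mathbb R^{r-2}$ let $F(x,w)=(f(x),w)$, and order $\mathbb R^n$ by
$$\{(s,w):s\in S,\ \|w\|\le\lambda_*s\}.$$
Then $F$ is concave. If $x\in N$ and $F(z,w')-F(x,w)$ lies in this cone, then $z=x$ by (ii), and hence $w'=w$. The direction $(v,0)$ satisfies (1). So every point of $N\times\mathbb R^{r-2}$ is improper, and $F'$ has rank $r$ there.

In particular the improper values have positive $\mathcal H^r$ measure in the $r$-dimensional set $F(\mathbb R^r)$. Theorem 1 therefore has no analogue in dimensions $2\le r\le n-2$.

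*Remark 2.* With countably many criteria the coordinate ordering itself fails. For an example from Theorem 3, let $\{\lambda_j\}$ be dense among the unit vectors of $S^+$. The map $Ls=(2^{-j}\lambda_js)_j$ embeds $\mathbb R^n$ in $\ell^2$, with $L^{-1}(\ell^2_+)=S$. Each $x\in N$ is efficient for $Lf$. It is improper because $Lf'(x)v$ is a nonzero positive tangent vector.

**8. Conclusion.** For concave problems with at most three criteria, or with finitely many criteria and a semialgebraic cone, strictly positive weights recover the efficient decisions up to a null set. From two variables and four criteria onward, an arbitrarily small change in any solid cone can destroy this guarantee, even for smooth objectives. The density theorems remain true in these examples, so the topological and metric sizes of the proper efficient set can be very different. No intrinsic description is given here of the individual cones for which the improper points are always negligible.

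## REFERENCES

[1] L. AMBROSIO, B. KIRCHHEIM AND A. PRATELLI, *Existence of optimal transport maps for crystalline norms*, Duke Math. J., 125 (2004), pp. 207–241.

[2] K. J. ARROW, E. W. BARANKIN AND D. BLACKWELL, *Admissible points of convex sets*, Contributions to the Theory of Games II, Princeton University Press, Princeton, 1953, pp. 87–91.

[3] J. BORWEIN, *Proper efficient points for maximizations with respect to cones*, SIAM J. Control Optim., 15 (1977), pp. 57–63.

[4] A. DANIILIDIS, C. A. DE BERNARDI AND E. MIGLIERINA, *ABB theorems: results and limitations in infinite dimensions*, arXiv:2407.10509, 2024.

[5] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[6] D. DRUSVYATSKIY AND A. S. LEWIS, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527; numbering as in arXiv:1005.1082.

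[7] R. DURIER, *Weighting factor results in vector optimization*, J. Optim. Theory Appl., 58 (1988), pp. 411–430.

[8] L. C. EVANS AND R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] A. M. GEOFFRION, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl., 22 (1968), pp. 618–630.

[10] R. HARTLEY, *On cone-efficiency, cone-convexity and cone-compactness*, SIAM J. Appl. Math., 34 (1978), pp. 211–222.

[11] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] U. KEICH, *On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$*, Bull. London Math. Soc., 31 (1999), pp. 213–221.

[13] D. G. LARMAN, *On a conjecture of Klee and Martin for convex bodies*, Proc. London Math. Soc. (3), 23 (1971), pp. 668–682.

[14] D. G. LARMAN, *A compact set of disjoint line segments in $E^3$ whose end set has positive measure*, Mathematika, 18 (1971), pp. 112–125.

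[15] O. NIKODYM, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math., 10 (1927), pp. 116–168.

[16] G. PATAKI AND L. TUNÇEL, *On the generic properties of convex optimization problems in conic form*, Math. Program., 89 (2001), pp. 449–457.

[17] O. PERRON, *Über einen Satz von Besicovitsch*, Math. Z., 28 (1928), pp. 383–386.

[18] J. WARD, *Structure of efficient sets for convex objectives*, Math. Oper. Res., 14 (1989), pp. 249–257.
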